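# Carrier skewness and the onset response to high-frequency stimulation in FitzHugh–Nagumo models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cerpa, Corrales, Courdurier, Medina and Paduro showed that a slow amplitude ramp prevents the onset response of a FitzHugh–Nagumo neuron to high-frequency biphasic stimulation. We ask whether the shape of a charge-balanced waveform can replace the ramp. The answer depends on whether the skewness of the delivered charge exceeds $S_*=6|w_0|/\sqrt{4-9w_0^2}$, where $w_0\in(-2/3,-1/3)$ is the resting value of the recovery variable. Above $S_*$, under an explicit condition that holds for slow recovery, no nondecreasing envelope causes an onset response once the frequency is high enough. This includes steps of any height. Below $S_*$, for sufficiently slow recovery, some step does cause one. We extend the criterion to an axon with small diffusion. In the same regimes, every extracellular array with one or two independent channels fires the axon locally at some amplitude, whereas three point electrodes can block it abruptly and fire it at no amplitude.

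**AMS subject classifications 2020:** 37N25, 35K57, 92C20.

## 1. Introduction

High-frequency biphasic stimulation (HFBS) can stop action potentials from traveling along a nerve. Its main drawback is the onset response, the firing that occurs when the stimulus is turned on. This effect was studied in [1] for the FitzHugh–Nagumo (FHN) system

$$\dot v=f(v)-w+I(t),\qquad \dot w=\varepsilon(v-\gamma w+\beta),\qquad f(v)=v-v^3/3. \tag{1}$$

There the input is a sinusoid, and the onset response is avoided by raising its amplitude slowly. The price is that the block is delayed.

We ask whether the delay is necessary. *Is there a charge-balanced waveform that can be turned on abruptly, at any amplitude, without an onset response?* It is essential to allow every amplitude, since the membrane feels a whole range of them as the distance to the electrode varies. Informally, the answers are the following.

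**Theorem A (Skewness can replace the ramp).** *For slow recovery and high frequency, there is an explicit critical skewness. Waveforms above it can be turned on at any speed and amplitude without firing the neuron. Waveforms below it cannot.*

**Theorem B (Three channels are necessary and sufficient).** *Consider an axon with slow recovery and small diffusion, stimulated extracellularly at high frequency. With one or two independent waveforms, an abrupt start causes local firing at some amplitude. With three, conduction can be blocked abruptly, and no amplitude causes firing.*

### 1.1 Main Results

Throughout, $\varepsilon,\gamma>0$, and solutions start at an equilibrium $(v_0,w_0)$ of the unstimulated system with $v_0<-1$ and $w_0<-1/3$. Set

$$a=-v_0,\qquad k=a^2-1,\qquad c=-\tfrac32w_0\in(\tfrac12,1),\qquad S_*=\frac{2c}{\sqrt{1-c^2}}.$$

Since $1+4/S_*^2=1/c^2$, we have the factorization

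$$H(V):=f(V)-\frac{4V^3}{3S_*^2}-w_0=\frac{(V+c)^2(2c-V)}{3c^2}. \tag{2}$$

**Definition 1.1.** A *carrier* is a Lipschitz $2\pi$-periodic function $\psi$ with mean $\langle\psi\rangle=0$ and $\psi(0)=0$. If $\psi\ne0$, its *skewness* is $S(\psi)=\langle\psi^3\rangle/\langle\psi^2\rangle^{3/2}$. An *envelope* is a bounded, nondecreasing, Lipschitz function $\rho:[0,\infty)\to[0,\infty)$. We allow $\rho(0)>0$, which is an abrupt start.

The input is $I(t)=\rho(t)\,\omega\,\psi'(\omega t)$. The ramped HFBS of [1] is the case $\psi=\sin$ with $\rho$ piecewise linear. As in [1], action potentials are detected after removing the oscillation directly imposed by the input, and the firing threshold is $1$. We therefore study the *slow voltage*

$$u=v-\int_0^t I\,ds .$$

**Condition C1.** There is $h\ge0$ such that

$$2\sqrt\varepsilon+\varepsilon\gamma\le k+2a\gamma h+2\sqrt{a(1+\gamma k)h}, \tag{3}$$

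$$h<\varepsilon\int_{-a}^{-1}\frac{s+a}{h+H(s)}\,ds. \tag{4}$$

**Remark 1.1.** Taking $h=0$ shows that C1 holds whenever $2\sqrt\varepsilon+\varepsilon\gamma\le k$, hence for all small $\varepsilon$. It also holds for the values $(\varepsilon,\beta,\gamma)=(0.08,0.8,0.5)$ simulated in [1]; see Section 6.

**Theorem 1 (Critical skewness).** *Let $\psi\neq0$ be a carrier in (1).*

*(i) If C1 holds and $S(\psi)>S_*$, then for every envelope there is $\omega_0$ such that $u(t)\le-c$ for all $t\ge0$ and $\omega\ge\omega_0$.*

*(ii) If $S(\psi)<S_*$, take the constant envelope $\rho=\sqrt{(1-c^2)/\langle\psi^2\rangle}$. There is $T>0$ such that $u(T)>2c>1$ for all sufficiently small $\varepsilon$ and large $\omega$.*

For an axon we use the cable equation, again starting from rest:

$$v_t=Dv_{xx}+f(v)-w+I+J,\qquad w_t=\varepsilon(v-\gamma w+\beta),\qquad x\in\mathbb R. \tag{5}$$

Here $0<D\le1$. The term $J(x,t)$ is a bounded Lipschitz test current, which is zero unless stated otherwise.

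**Definition 1.2.** A *field with $n$ channels* is a function

$$\Psi(x,\theta)=\sum_{j=1}^n g_j(x)\psi_j(\theta),$$

where the $\psi_j$ are carriers and the $g_j$ are smooth and bounded together with each derivative. It generates the input $I=\rho(t)\,\omega\,\partial_\theta\Psi(x,\omega t)$. Write $\sigma(x)=\langle\Psi(x,\cdot)^2\rangle^{1/2}$ and, where $\sigma>0$, write $S(x)=S(\Psi(x,\cdot))$. The field is

- *regular* if $\sigma>0$ everywhere and $|\partial_x\Psi|\le L\sigma$ for some constant $L$;
- *extracellular* if each $g_j$ is real analytic and integrable, with $\int g_j=0$.

The last definition reflects that an external electrode acts through the second $x$-derivative of its potential [10]. A point electrode at unit distance from the axon has profile

$$G(x)=\partial_x^2(1+x^2)^{-1/2}=\frac{2x^2-1}{(1+x^2)^{5/2}}.$$

One channel may feed any finite number of such electrodes, with arbitrary weights and positions off the axon. By scaling, small $D$ means that the electrodes are far away compared with the diffusion length.

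**Theorem 2 (Onset and block in the axon).** *Assume in (i) and (ii) that C1 holds and that $\Psi$ is regular with $\inf_xS(x)>S_*$.*

*(i) There is $D_0>0$ such that, for $D\le D_0$ and every envelope $\rho$, one has $u\le-c$ on $\mathbb R\times[0,\infty)$ for all $\omega\ge\omega_0(\rho)$.*

*(ii) Given $N,\eta>0$, there is $A>0$ with the following property. Let $D\le D_0$ and $\rho(0)\sigma\ge\sqrt2$ on $[-A\sqrt D,0]$. Let $J$ be supported in $x\le-A\sqrt D$, with $|J|\le N$. Then, for large $\omega$, the voltages with and without $J$ differ by at most $\eta$ for all $x\ge0$ and $t\ge0$.*

*(iii) Let $\Psi$ be any field with $\sigma(x_0)>0$ and $S(x_0)<S_*$ at some point, and take $\rho\equiv\sqrt{1-c^2}/\sigma(x_0)$. There is $T>0$ such that $u(x_0,T)>2c>1$ for all sufficiently small $\varepsilon,D$ and large $\omega$.*

The constant $D_0$ does not depend on the amplitude. Part (ii) says that the block is in force from $t=0$.

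**Theorem 3 (Number of channels).**

*(i) Every nonzero extracellular field with at most two channels has $\inf_{\sigma(x)>0}S(x)\le0$. Hence Theorem 2(iii) applies to it.*

*(ii) Consider three point electrodes with profiles $G(x+d)$, $G(x)$, $G(x-d)$, where $d\ge3$. For every $S_0$ there are three carriers such that the field is regular and $\inf_x S(x)\ge S_0$. Hence, under C1 and for $S_0>S_*$, Theorem 2(i)–(ii) apply to it.*

**Remark 1.2.** The threshold $S_*$ is shown to be sharp only as $\varepsilon\to0$, and the case $S=S_*$ is not decided. The firing in Theorem 2(iii) is local, and we do not claim that it propagates. Turning the stimulus off is not considered. Finally, skewed carriers impose brief, large excursions on $v$ itself. The results thus use the cubic well beyond the range of a spike, and we make no claim for conductance-based models.

### 1.2 Known results

Averaging was applied to HFBS of the FHN model in [5, 6]. The closest work is [1], whose quasi-static argument requires a small slope. For the cable, [2] proves averaging and stability results for sinusoidal sources with small amplitude parameters. Propagation failure at fixed heterogeneities is proved in [3], under a damping assumption that reads $\gamma k>1$ in our notation. For temporal interference with small $\varepsilon$, the paper [4] excludes tonic spiking by comparing an equilibrium with the highest minimum of the moving nullcline. A comparison of this kind also underlies (2). The carriers in [1, 2, 4] are sinusoidal, so no third moment appears there.

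That a zero-mean signal with a nonzero third moment biases a nonlinear system is the classical phenomenon of harmonic mixing [11]. In our setting the bias imitates the direct current that is added in experiments to suppress the onset response [9].

Yi and Grill [7] used numerical optimization to find onset-free charge-balanced waveforms for fibers of specified diameter and location. Asymmetric rectangular waveforms and two-harmonic waveforms were tested in [8]. Section 6 shows that two-phase rectangular currents without pauses, and all two-harmonic currents, lie far below $S_*$ for the parameters of [1]. We know of no earlier criterion valid for all amplitudes, or of a result on the necessary number of channels.

### 1.3 Organization of the paper

The proofs have three steps.

- Step 1. Section 2 gives a linear estimate that allows coefficients to be frozen in space.
- Step 2. Section 3 builds barriers for the partially averaged system (PAS) that are insensitive to the slope of the envelope.
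- Step 3. Section 4 transfers these bounds to (1) and (5).

Section 5 proves Theorem 3, and Section 6 gives an explicit example.

## 2. A local estimate for linear systems

The following lemma is an instance of the standard weighted energy method. Solutions are bounded, have bounded $x$-derivative in the first component, and satisfy the equations almost everywhere.

**Lemma 4.** *Let $\nu>0$, $\mu=\sqrt{\nu/8}$, and let $K(x,t)\ge\nu$ be bounded. Suppose that on $\mathbb R\times[0,T]$*

$$\partial_tE_v=D\partial_x^2E_v-KE_v-E_w+p,\qquad \partial_tE_w=\varepsilon(E_v-\gamma E_w)+q,$$

*with zero initial data and $|p|,|q|\le\alpha e^{\mu|x-x_0|/\sqrt D}$. Then*

$$|E_v(x_0,t)|+|E_w(x_0,t)|\le C\alpha\qquad(0\le t\le T),$$

*where $C$ depends only on $\nu,\varepsilon,\gamma$.*

*Proof.* Rescale so that $D=1$ and $x_0=0$, and put $\chi=e^{-4\mu|x|}$. Integrating by parts and using $|\chi'|=4\mu\chi$ and $4\mu^2=\nu/2$, we get

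$$\frac12\frac d{dt}\int\chi\Big(E_v^2+\frac{E_w^2}\varepsilon\Big)\le-\int\chi\Big(\frac\nu2E_v^2+\gamma E_w^2\Big)+\int\chi\Big(pE_v+\frac{qE_w}\varepsilon\Big).$$

Since $\int\chi(p^2+q^2)\le2\alpha^2/\mu$, the inequalities of Young and Gronwall give $\int\chi E_w^2\le C\alpha^2$.

The heat kernel $\Gamma_s$ satisfies $\|\chi^{-1/2}\Gamma_s\|_{L^2}\le Cs^{-1/4}e^{\nu s/2}$. By scalar comparison and Cauchy–Schwarz,

$$|E_v(0,t)|\le\int_0^te^{-\nu s}\int\Gamma_s(x)(|E_w|+|p|)(x,t-s)\,dx\,ds\le C\alpha\int_0^\infty s^{-1/4}e^{-\nu s/2}ds.$$

The second equation at $x=0$ then bounds $E_w(0,t)$. ∎

## 3. Partially Averaged Systems

### 3.1 Partial averaging with a general carrier

Let $r=\rho(t)\sigma(x)$ be the local root-mean-square amplitude. Expanding the cubic gives

$$\langle f(V+\rho\Psi)\rangle=F(V,r,S):=(1-r^2)V-\frac{V^3}3-\frac{Sr^3}3,$$

where the last term is zero if $\sigma(x)=0$. Near rest, the term $-r^2V$ depolarizes the membrane and causes the onset response. Positive skewness opposes it.

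**Lemma 5 (Averaging).** *Fix a field, an envelope, and upper bounds for $\varepsilon$ and $|J|$. Then $u,w$ exist for all time and are bounded uniformly in $\varepsilon,D,\omega$. Moreover, there are $\tilde u,\tilde w$ with initial values $v_0,w_0$ such that*

$$\tilde u_t=D\tilde u_{xx}+F(\tilde u,r,S)-\tilde w+J+p,\qquad \tilde w_t=\varepsilon(\tilde u-\gamma\tilde w+\beta)+q, \tag{6}$$

*and $|\tilde u-u|+|\tilde w-w|+|p|+|q|\le\delta(\omega)$. Here $\delta(\omega)\to0$ as $\omega\to\infty$, independently of $x,t,\varepsilon,D$.*

The proof is in the Appendix.

### 3.2 Barriers for envelopes of arbitrary slope

For constant $S$, the PAS of the neuron is

$$\dot V=F(V,r(t),S)-W,\qquad \dot W=\varepsilon(V-\gamma W+\beta),\qquad (V,W)(0)=(v_0,w_0). \tag{7}$$

Define $b(r)=-\sqrt{\max\{1-r^2,c^2\}}$. This function is nondecreasing and takes values in $[-1,-c]$.

**Proposition 6.** *Assume C1 and let $S_*<S_0\le S_1$. There are $\kappa\in(0,1)$ and $C_1$ such that, for all $S\in[S_0,S_1]$ and every envelope $r(t)$, the solution of (7) satisfies*

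$$V(t)\le b(r(t))-\kappa,\qquad |V(t)|+|W(t)|\le C_1(1+r(t))\qquad(t\ge0).$$

*Proof.* We omit $S$ from the notation. For $V\le0$ we have $F(V,r)-f(V)=r^2(|V|-Sr/3)$. Maximizing over $r$ gives

$$\max\{F(V,r),f(V)\}\le F^+(V):=f(V)+\frac{4|V|^3}{3S_0^2}\le w_0+H(V). \tag{8}$$

Since $S_0>S_*$ and $H(-c)=0$, we also have $F^+(-c)<w_0$. We work on the maximal time interval on which $V<0$. Step 4 shows that it is $[0,\infty)$.

**Step 1: a monotone reference point.** The function $\Theta(V,r)=F(V,r)-(V+\beta)/\gamma$ satisfies $\partial_V\Theta\le-k$ on $(-\infty,-a]$. If $\Theta(-a,r)\ge0$, let $X(r)=-a$. Otherwise let $X(r)$ be the unique zero of $\Theta(\cdot,r)$ in $(-\infty,-a)$. Put $Y=(X+\beta)/\gamma$. Then $X$ and $Y$ are locally Lipschitz, and $F(X,r)\ge Y$.

They are also nonincreasing. Indeed, if $X=X(r)<-a$, then $\Theta(X,0)>0=\Theta(X,r)$, which forces $r>3|X|/S$. In that range $r^2(|X|-Sr/3)$ decreases with $r$. Thus $\Theta(X,r')\le0$, and $X(r')\le X$, for all $r'\ge r$.

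Set $y=X(r(t))-V$ and $z=Y(r(t))-W$. Both are nonpositive at $t=0$. By monotonicity, for almost every $t$,

$$\dot z\le\varepsilon(y-\gamma z),\qquad\text{and}\qquad \dot y\le-ky-ay^2-z\quad\text{if }y\ge0. \tag{9}$$

The second inequality uses $F(X-y,r)-F(X,r)\ge\int_0^y((a+s)^2-1)\,ds$.

**Step 2: $z\le h$.** Let $s=y-\gamma h$ and $\Lambda=z+\sqrt\varepsilon\,s_+$. We claim that $\dot\Lambda\le0$ almost everywhere on $\{\Lambda>h\}$.

Where $s\le0$, we have $z>h$, so $\dot\Lambda=\dot z<0$. Where $s>0$, we insert $z>h-\sqrt\varepsilon s$ in (9) and obtain

$$\dot\Lambda\le-\sqrt\varepsilon\,\Big[as^2+(k+2a\gamma h-2\sqrt\varepsilon-\varepsilon\gamma)s+(1+\gamma k)h\Big].$$

The bracket is nonnegative by (3) and the arithmetic–geometric mean inequality. Since $\Lambda(0)\le0$, we conclude that $z\le\Lambda\le h$.

**Step 3: $z\le0$ near the threshold.** For $-a\le V\le0$ we have

$$\dot V=F(V,r)-Y+z\le\max\{F(V,r),f(V)\}-w_0+z\le H(V)+z. \tag{10}$$

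If $X=-a$, the first inequality holds because $Y=w_0$. If $X<-a$, it follows from $F(-a,r)\le F(X,r)=Y$ and $F(V,r)-F(-a,r)\le f(V)-w_0$.

By (4), the function

$$Z(V)=h-\varepsilon\int_{-a}^V\frac{s+a}{h+H(s)}\,ds$$

has a zero $v_1\in[-a,-1)$. Redefine $Z$ to be $h$ on $V\le-a$ and $0$ on $V\ge v_1$.

On the set of times where $z>Z(V)$, we have $z>0$, and Step 2 gives $V>-a$. There (9) gives $\dot z\le-\varepsilon(V+a)$, while (10) and $z\le h$ give $-\frac d{dt}Z(V)\le\varepsilon(V+a)$ almost everywhere. Thus $z-Z(V)$, which starts nonpositive, cannot become positive. In particular,

$$V\ge v_1\quad\Longrightarrow\quad z\le0. \tag{11}$$

**Step 4: the upper bound.** We can choose $\kappa\in(0,1)$ so that $-1-\kappa>v_1$ and

$$\max\{F(V,r),f(V)\}<w_0\quad\text{at }V=b(r)-\kappa,\quad\text{for all }r\ge0. \tag{12}$$

If $r^2\ge1-c^2$, then $b(r)=-c$, and (12) follows from $F^+(-c)<w_0$ by continuity. If $r^2\le1-c^2$, then $b(r)$ minimizes $F(\cdot,r)$ on $(-\infty,0]$, and $f$ increases on $[-1,-c]$. So both functions are at most $F^+(-c)$ at $b(r)$. They are $4$-Lipschitz on $[-2,0]$, which gives (12) for small $\kappa$.

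By (10)–(12), $\dot V<0$ whenever $V=b(r(t))-\kappa$. This barrier starts above $v_0$ and is nondecreasing in time, so it is never reached.

**Step 5: the growth bound.** Since $V<0$, we have $W\le\beta/\gamma$. For $M$ large, depending on $S_1$, it follows that $\dot V>0$ at $V=-M(1+r)$. This barrier is nonincreasing, so $V\ge-M(1+r)$. Hence also $W\ge(\beta-M(1+r))/\gamma$. ∎

## 4. From PAS to FHN system: proofs of Theorems 1 and 2

### 4.1 Proof of Theorem 2(i)

Let $S_0=\inf S$ and $S_1=\sup S$. The latter is finite because all the functions $\Psi(x,\cdot)$ lie in one finite-dimensional space. Take $\kappa,C_1$ from Proposition 6 and set $\nu=c\kappa$. The constants $C$ below do not depend on $\rho$, $D$ or $\omega$.

**Step 1: removing the excitable part of the cubic.** Define

$$B(V,r)=\int_{-\infty}^V(1+\nu-r^2-s^2)_+\,ds,\qquad \widehat F=F-B.$$

Then $\partial_V\widehat F\le-\nu$ everywhere, $0\le B\le4$, and $|B(V,r)-B(V,r')|\le3|r^2-r'^2|$. Since $(b(r)-\kappa/2)^2\ge1-r^2+\nu$, we also have

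$$B(V,r)=0\qquad\text{if }r^2\ge2\ \text{ or }\ V\le b(r)-\kappa/2. \tag{13}$$

Choose $R\ge\sqrt2$ such that $2r^2+C_1(1+r)+1\le S_0r^3/6$ for $r\ge R$. Put

$$m=\min\Big\{\frac{S_0}{48},\frac{\kappa}{4(1+R)^3}\Big\}.$$

**Step 2: freezing the position.** For each $x$, let $(V^x,W^x)$ solve (7) with amplitude $r(x,t)$ and skewness $S(x)$. We claim that, for small $D$ and large $\omega$,

$$|\tilde u(x,t)-V^x(t)|+|\tilde w(x,t)-W^x(t)|\le m(1+r(x,t))^3\qquad\text{for all }x,t. \tag{14}$$

Suppose that (14) holds up to time $T$. By Proposition 6,

$$\tilde u\le b(r)-3\kappa/4\qquad\text{wherever }r\le R. \tag{15}$$

By (13), $B(\tilde u,r)$ then vanishes everywhere up to time $T$. So does $B(V^x,r(x,t))$. We may therefore replace $F$ by $\widehat F$ in both (6) and (7).

Fix $x_0$ and write $r_0(t)=r(x_0,t)$. The pair $(\tilde u-V^{x_0},\tilde w-W^{x_0})$ solves the system of Lemma 4, with $K\ge\nu$ a difference quotient of $-\widehat F$. Its sources are $p+p_1$ and $q$, where

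$$p_1=\widehat F(V^{x_0},r(x,t),S(x))-\widehat F(V^{x_0},r_0(t),S(x_0)).$$

Regularity of the field gives $|\sigma'|\le L\sigma$ and $|(S\sigma^3)'|=3|\langle\Psi^2\partial_x\Psi\rangle|\le3L\sigma^3$. Combining these with $|V^{x_0}|\le C_1(1+r_0)$, we find

$$|p_1|\le C(1+r_0(t))^3\big(e^{3L|x-x_0|}-1\big)\le C\sqrt D\,(1+r_0(T))^3e^{\mu|x-x_0|/\sqrt D}.$$

The last step holds when $3L\sqrt D\le\mu$, by convexity of the exponential and monotonicity of $r_0$.

Lemma 4 now gives (14) at $(x_0,T)$ with $m$ replaced by $C(\sqrt D+\delta(\omega))$. Choose first $D_0$ and then $\omega_0(\rho)$ so that this is at most $m/2$. The quotient of the two sides of (14) vanishes at $t=0$ and is continuous in $t$, uniformly in $x$. Hence (14) and (15) hold for all time.

**Step 3: large amplitudes.** Let $l=-c-\kappa/2$, and increase $\omega_0$ so that $\delta(\omega)\le\kappa/2$. By (15), $\tilde u>l$ is possible only where $r>R$, and there $F$ is decreasing in $V$. Since $F(l,r,S)\le2r^2-S_0r^3/3$, we get on $\{\tilde u>l\}$

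$$\tilde u_t-D\tilde u_{xx}\le2r^2-\frac{S_0r^3}3+C_1(1+r)+m(1+r)^3+1\le0.$$

Thus $(\tilde u-l)_+$ is a bounded subsolution of the heat equation with zero initial data, so it vanishes. Therefore $u\le l+\delta(\omega)\le-c$. ∎

### 4.2 Proof of Theorem 2(ii)

Use the subscript $J$ for the solution with the test current, and let $E=\tilde u_J-\tilde u$. Suppose that $|E|\le\kappa/4$ on $x\ge0$ up to time $T$. Then $B(\tilde u_J,r)=0$ for $x\ge0$, by (13) and (15). The same holds on $[-A\sqrt D,0]$, where $r^2\ge2$.

The pair $(E,\tilde w_J-\tilde w)$ solves the system of Lemma 4 with sources $J+B(\tilde u_J,r)+p_J-p$ and $q_J-q$. The term $J+B(\tilde u_J,r)$ is bounded by $N+4$ and supported in $x\le-A\sqrt D$. Consequently,

$$|E(x_0,t)|\le C\big((N+4)e^{-\mu A}+2\delta(\omega)\big)\qquad(x_0\ge0,\ t\le T).$$

For large $A$ and $\omega$, the right side is at most $\min\{\kappa/8,\eta/2\}$. By continuity the estimate then holds for all time. Finally, $|v_J-v|=|u_J-u|\le|E|+2\delta(\omega)\le\eta$ on $x\ge0$, for large $\omega$. ∎

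### 4.3 Proof of Theorem 2(iii)

For each $x$, solve $\partial_tU=F(U,r(x),S(x))-w_0$ with $U(x,0)=v_0$. At $x_0$ we have $r^2=1-c^2$, and the right side equals

$$\tfrac13(U+c)^2(2c-U)+\tfrac13\big(S_*-S(x_0)\big)(1-c^2)^{3/2}.$$

This is bounded below by a positive constant on $U\le2c$. Hence $U(x_0,T)>2c$ for some $T$.

On $\mathbb R\times[0,T]$, both $U$ and $U_{xx}$ are bounded, and Lemma 5 gives $|\tilde w-w_0|\le C\varepsilon T+\delta(\omega)$. Since $\partial_VF\le1$, the maximum principle applied to $\tilde u-U$ yields

$$|\tilde u-U|\le C_T(D+\varepsilon+\delta(\omega)).$$

The conclusion follows. ∎

### 4.4 Proof of Theorem 1

The field $\Psi(x,\theta)=\psi(\theta)$ is regular. For any $D$, the corresponding solution of (5) is independent of $x$ and solves (1). Parts (i) and (iii) of Theorem 2 give the two statements. ∎

## 5. Electrode arrays: proof of Theorem 3

### 5.1 One or two channels

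After reducing $n$ if necessary, the carriers are linearly independent. Then $s(\xi)=S(\sum_j\xi_j\psi_j)$ is a continuous *odd* function on the unit sphere of $\mathbb R^n$. With $g=(g_j)$, we have $S(x)=s(g(x)/|g(x)|)$ wherever $g(x)\ne0$. Suppose that $S\ge s_0>0$ at all such points.

By analyticity, each zero of $g$ is isolated and has finite order. At a zero of odd order, the one-sided limits of $g/|g|$ would be antipodal points, both with $s\ge s_0$. This is impossible. So all zeros have even order, and $g/|g|$ extends continuously to $\mathbb R$.

The closure of its image is compact and connected, and it contains no antipodal pair. For $n\le2$, it is therefore a point or an arc of length less than $\pi$. Hence some vector $e$ satisfies $e\cdot g>0$ wherever $g\ne0$. This contradicts $\int g=0$. ∎

### 5.2 Three electrodes

No linear form can be positive along the curve $g(x)=(G(x+d),G(x),G(x-d))$. We construct a cubic form that is, and then realize it as a third moment.

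**Lemma 7.** *Let $P(\xi)=\sum_{i\ne j}\xi_i^2\xi_j-5\xi_1\xi_2\xi_3$. For $d\ge3$ there is $c_0>0$ such that $P(g(x))\ge c_0|g(x)|^3>0$ for all $x$.*

*Proof.* If all $\xi_i>0$, the arithmetic–geometric mean inequality gives $P(\xi)\ge\xi_1\xi_2\xi_3>0$.

If some coordinate of $g(x)$ is nonpositive, then $x$ is within $1/\sqrt2$ of one of the points $-d,0,d$. Its distances $s\le s'$ to the other two satisfy $s\ge d-1/\sqrt2$ and $s'-s\le d$. Thus $s>2$ and $s'/s<2.31$.

On $[2,\infty)$ the function $G$ is positive and decreasing. The function $x^3G(x)$ is increasing there, since it equals $(2-3\tau)(1-\tau)^{3/2}$ with $\tau=1/(1+x^2)$. So, after permuting coordinates, $\xi=g(x)$ satisfies

$$\xi_1\le0<\xi_3\le\xi_2<2.31^3\,\xi_3 .$$

It follows that $\lambda=(\xi_2+\xi_3)/\sqrt{\xi_2\xi_3}$ lies in $[2,3.8)$. If $\xi_1=0$, then $P(\xi)>0$ directly. If $\xi_1<0$, then

$$P(\xi)=(\xi_2+\xi_3)(\xi_1^2+\xi_2\xi_3)-|\xi_1|\xi_2\xi_3(\lambda^2-7)\ge|\xi_1|\xi_2\xi_3\big(8-(\lambda-1)^2\big)>0.$$

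Finally, $g/|g|\to(1,1,1)/\sqrt3$ as $|x|\to\infty$, and $P$ is positive at that point. Compactness gives $c_0$. ∎

Let $\Sigma=\xi_1+\xi_2+\xi_3$, and define four linear forms by

$$\ell_i(\xi)=7\Sigma-16\xi_i\quad(i=1,2,3),\qquad \ell_4(\xi)=43^{1/3}\,\Sigma .$$

Their only common zero is the origin, and expansion gives

$$\sum_{i=1}^4\ell_i^3=-1280\,\Sigma^3+5376\,\Sigma\sum_j\xi_j^2-4096\sum_j\xi_j^3=1536\,P. \tag{16}$$

Let $\varphi$ be a nonzero carrier supported in $[0,\pi/2]$ modulo $2\pi$. Its skewness can be made arbitrarily large. To see this, take a tent of height $1$ and small base $\tau$, followed by a negative tent of equal area and base $\pi/4$. Both $\langle\varphi^2\rangle$ and $\langle\varphi^3\rangle$ are comparable to $\tau$, so $S(\varphi)$ is comparable to $\tau^{-1/2}$.

Now set

$$\Psi(x,\theta)=\sum_{i=1}^4\ell_i(g(x))\,\varphi\big(\theta-(i-1)\pi/2\big).$$

This expression is linear in $g$, and the coefficient of each $g_j$ is a carrier. It is therefore a field generated by the three electrodes. The four pulses do not overlap, so (16) gives

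$$\sigma^2=\langle\varphi^2\rangle\sum_i\ell_i(g)^2,\qquad S(x)=S(\varphi)\,\frac{1536\,P(g(x))}{\big(\sum_i\ell_i(g(x))^2\big)^{3/2}}.$$

By Lemma 7, the fraction has a positive lower bound independent of $x$ and $\varphi$. Hence $\inf S\ge S_0$ for small $\tau$. The field is regular because $\sigma$ is comparable to $(1+|x|)^{-3}$ and $|g'|=O((1+|x|)^{-4})$. ∎

## 6. A Numerical Example

Take $\varepsilon=0.08$, $\beta=0.8$ and $\gamma=0.5$. Then $a^3+3a=4.8$, which gives

$$a\approx1.12517,\qquad k\approx0.26601,\qquad c\approx0.97552,\qquad S_*\approx8.871.$$

Condition C1 holds with $h=0.02$. In (3), the left side is below $0.606$ and the right side is above $0.607$. For (4), the function $H$ is convex on $[-a,-1]$, with $H(-a)<0.0242$ and $H(-1)<0.0007$. Bounding $H$ by its chord and applying Jensen's inequality,

$$\varepsilon\int_{-a}^{-1}\frac{s+a}{h+H(s)}\,ds\ge\frac{\varepsilon(a-1)^2/2}{h+\frac13H(-a)+\frac23H(-1)}>0.021>h.$$

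A sinusoid has zero skewness. So does every charge-balanced two-phase rectangular current without pauses, however asymmetric, because its charge is uniformly distributed over an interval. A carrier with $n$ harmonics satisfies $S(\psi)\le\|\psi\|_\infty/\langle\psi^2\rangle^{1/2}\le\sqrt{2n}$. At least $40$ harmonics are therefore needed to exceed $S_*$.

A simple pulse train is enough. Apply a positive rectangular current followed by an equal negative one, together occupying a fraction $\tau$ of the period, and then pause. The carrier is a tent minus its mean, started at one of its zeros. For a tent of height $1$,

$$\langle\psi^2\rangle=\frac\tau3-\frac{\tau^2}4,\qquad \langle\psi^3\rangle=\frac{\tau(1-\tau)^2}4 .$$

At $\tau=1/50$ this gives $S(\psi)\approx9.02>S_*$. By Theorem 1, this pulse train can be turned on at any amplitude and with any slope without an onset response, provided its frequency is high enough.

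## Appendix: Technical proofs

### A.1 Proof of Lemma 5

Let $\Phi=\int_0^tI\,ds$. Since $\psi_j(0)=0$,

$$\Phi=\rho(t)\Psi(x,\omega t)-\sum_jg_j(x)\int_0^t\rho'(s)\psi_j(\omega s)\,ds.$$

We have $\rho'\in L^1(0,\infty)$ and $\langle\psi_j\rangle=0$. Approximating $\rho'$ by step functions shows that the integrals tend to zero as $\omega\to\infty$, uniformly in $t$. In particular $\Phi$ and $\Phi_{xx}$ are uniformly bounded. The slow voltage satisfies

$$u_t=Du_{xx}+f(u+\Phi)-w+D\Phi_{xx}+J,\qquad w_t=\varepsilon(u+\Phi-\gamma w+\beta).$$

We use invariant rectangles as in [12]. Let $M$ be large. As long as $|w|\le3M/\gamma$, scalar comparison and the cubic term give $|u|\le M$. The second equation then gives $|w|\le2M/\gamma$. So the solution is global and uniformly bounded. Since $u_t-Du_{xx}+u$ is bounded and $u(\cdot,0)$ is constant, Duhamel's formula also gives $\sqrt D\,|u_x|\le C$.

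The function

$$\mathcal R(u,x,t,\theta)=f(u+\rho\Psi)-\langle f(u+\rho\Psi)\rangle+D\rho\,\Psi_{xx}$$

has mean zero in $\theta$. Hence $Q=\int_0^\theta\mathcal R\,d\theta'$ is periodic in $\theta$. It is also polynomial in $u$, smooth in $x$ and Lipschitz in $t$. Define

$$\tilde u=u-\frac1\omega Q(u,x,t,\omega t),\qquad \tilde w=w-\frac{\varepsilon\rho(t)}\omega\int_0^{\omega t}\Psi(x,\theta)\,d\theta .$$

Both corrections vanish at $t=0$ and are $O(1/\omega)$. By the chain rule,

$$(\partial_t-D\partial_x^2)\frac Q\omega=\mathcal R+\frac1\omega\Big[Q_t+Q_u(u_t-Du_{xx})-D\big(Q_{uu}u_x^2+2Q_{ux}u_x+Q_{xx}\big)\Big],$$

and the bracket is uniformly bounded. Subtracting this from the equation for $u$ cancels $\mathcal R$. This leaves the first equation of (6), with $p\to0$ uniformly. In the same way, the correction to $w$ cancels $\varepsilon\rho\Psi$ and leaves the second equation, with $q\to0$ uniformly. ∎
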